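# Sharp Limits on Risk Understatement by Misspecified Quantile Generators with Independent Categorical Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenders in e-commerce supply chain finance can estimate credit risk by simulating sales from fitted regression quantiles. Zhang, Hong and Yan (2025) prove that the resulting risk curves are consistent when the linear quantile model is correct, and add factorization machines for the cases in which it is not. We determine how much of their guarantee survives without a correct model. Sales are bounded and otherwise arbitrary, the covariates are independent categorical fields, and risk is averaged over the loan portfolio. Suppose the fitted model is decomposable and has $k\ge2$ maximal interaction terms. Then a reported default probability or expected loss of $s$ implies a true value of $O(s^{k/(2k-1)})$, up to vanishing estimation and grid errors, and this order is attained. For every non-decomposable model, including the full pairwise model on three or more fields, the optimal exponent is $1/2$. Adding pairwise interactions can therefore make the understatement polynomially worse. For the pairwise model on three fields, the worst-case expected loss is $\sqrt s$ times a vanishing factor. We bound that factor above and below by powers of the extremal density in the Ruzsa–Szemerédi $(6,3)$-problem.

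## 1. Introduction

A small cross-border seller often borrows against its inventory and repays from the sales of that inventory. The lender's exposure is then governed by the lower tail of the sales distribution. Zhang et al. (2025) learn this distribution by quantile-regression-based generative metamodeling (QRGMM, Hong et al., 2023). They express the default probability, the expected loss and more general risk measures as functions of the loan level, and prove that the estimated functions converge uniformly.

Their theorem requires every conditional quantile to be linear in the regressors. The authors regard this as restrictive, because sales depend on combinations of categorical fields such as product, store and sales team. They respond by adding a factorization machine (FM, Rendle, 2010) and a deep network, and their ablations identify the FM as the essential component. On real data they assess the result through quantile calibration and unconditional comparisons. No theorem covers a fitted model that is wrong.

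Two questions follow: (1) *Certification*: if a misspecified generator reports a small risk, how large can the true risk be? (2) *Choice of interactions*: does a richer model improve the answer?

Earlier work explains what misspecified quantile regression estimates. Angrist et al. (2006) interpret each fit as a weighted least-squares approximation of the conditional quantile. Carlier et al. (2016) represent noncrossing fits through a uniform rank that is mean-independent of the regressors, and our examples take this form. Averaging fitted distributions over covariates is the method of Machado and Mata (2005), whose sampling theory is developed by Chernozhukov et al. (2013).

A second line of work concerns calibration. The optimality conditions of Koenker and Bassett (1978) give correct coverage within every group whose indicator is a regressor, a property exploited by Jung et al. (2023) and Gibbs et al. (2025). Gneiting et al. (2007) show that calibrated quantiles need not reproduce the marginal distribution. To our knowledge, this literature does not determine how the resulting tail error depends on the interactions in the model.

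We answer both questions for bounded sales and independent categorical fields. Our contributions are as follows.

- For every decomposable model with $k\ge2$ maximal terms, true portfolio risk is at most a constant times reported risk to the power $k/(2k-1)$, plus an error $O_{\mathbb P}(n^{-1/2})+O(1/m)$. Here $n$ is the sample size and $m$ the grid size. The constant does not depend on the number of categories. The exponent is optimal for both default probability and expected loss (Theorem 1).
- For every other model, the optimal exponent falls to $1/2$, the value that Markov's inequality already gives. Decomposability is thus necessary and sufficient for a polynomial improvement (Theorem 2).
- For the pairwise model on three fields, expected loss beats the square root by a subpolynomial factor. Up to powers and polynomial changes of scale, determining this factor is equivalent to the $(6,3)$-problem of Ruzsa and Szemerédi (1978) (Theorem 3).

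The results concern understatement of risk averaged over the covariates. They do not cover continuous covariates or the deep component of the architecture in Zhang et al. (2025).

Section 2 formulates the model and the risk measures. Section 3 gives the construction behind all the lower bounds. Section 4 treats decomposable models, and Section 5 treats factorization machines and the remaining models. Section 6 concludes.

## 2. Categorical Sales Model and Portfolio Risk Formulation

### 2.1 Categorical Sales Model

We choose units so that the net unit revenue and the maximum sales both equal one.

**Assumption 1.** The training data $\{(\mathbf x_i,y_i)\}_{i=1}^n$ are independent copies of $(\mathbf X,Y)$, where $Y\in[0,1]$. The fields of $\mathbf X=(X_1,\dots,X_d)$ are independent, and each takes finitely many values, all with positive probability.

Assumption 1 is in force throughout. It places no further restriction on the law of $Y$ given $\mathbf X$. Write $\mathcal X$ for the range of $\mathbf X$ and $\mu$ for its law.

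An *interaction structure* $\mathcal S$ is a family of $k$ subsets of $\{1,\dots,d\}$, called *terms*. The terms cover all fields, and no term contains another. The fitted model is the linear space
$$
\mathcal F=\Big\{\mathbf x\mapsto\sum_{S\in\mathcal S}h_S(\mathbf x_S)\Big\},
$$
where the functions $h_S$ are arbitrary. Singleton terms give linear QRGMM with one-hot encoding. Taking all pairs gives the FM of unrestricted rank. If $k=1$, the model contains every function on $\mathcal X$, so we assume $k\ge2$.

The structure is *decomposable* if its terms are the nodes of a tree in which the terms containing any given field form a connected subtree. This is the classical acyclicity condition for marginal problems (Vorob'ev, 1962; Beeri et al., 1983). Singleton terms form a decomposable structure, whereas all pairs of $d\ge3$ fields do not.

Root such a tree at any term $S_1$ and list parents before children. For $i\ge2$,
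$$
R_i:=S_i\cap(S_1\cup\dots\cup S_{i-1})\ \text{ lies in the parent of }S_i,\quad\text{and hence }R_i\ne S_i. \tag{1}
$$

### 2.2 The QRGMM Algorithm

Let $m\ge2$, $\tau_j=j/m$ and $\rho_\tau(u)=u(\tau-\mathbb I\{u\le0\})$. For $j=1,\dots,m-1$, QRGMM selects any
$$
\hat Q_{\tau_j}\in\arg\min_{h\in\mathcal F}\sum_{i=1}^n\rho_{\tau_j}(y_i-h(\mathbf x_i)).
$$
It defines $\hat Q_t$ by linear interpolation between grid points and by constant extension outside $[\tau_1,\tau_{m-1}]$. Generated sales are $\hat Y=\hat Q_V(\mathbf X)$, where $V$ is an independent uniform variable on $(0,1)$. The fitted quantiles may cross.

### 2.3 Portfolio Risk Formulation

For $l\in\mathcal F$, define
$$
r_1(l)=\Pr\{Y<l(\mathbf X)\},\qquad r_2(l)=\mathbb E\,(l(\mathbf X)-Y)^+,\qquad r_3(l)=\mathbb E\,G(l(\mathbf X)-Y).
$$
Here $G:\mathbb R\to[0,\infty)$ is any nondecreasing function with $G(1)\le1$. Thus $r_3$ includes the default probability $r_1$, the expected loss $r_2$ and the expected squared loss.

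A *loan policy* is a function $l\in\mathcal F$ with values in $[0,1]$. A *flat loan* is a constant policy. Flat loans give the unconditional risk curves that Zhang et al. (2025) report on real data.

The reported risk $\hat r_i(l)$ is obtained by replacing $Y$ with $\hat Y$. All probabilities involving fitted quantities are conditional on the training data, and we ignore Monte Carlo error.

## 3. Constructing Sales Distributions with Hidden Default Risk

We want lower bounds that are caused by misspecification alone. Call the law of $(\mathbf X,Y)$ *regular* if it has three properties.

1. The conditional densities of $Y$ exist on $[0,1]$ and are bounded above and away from zero.
2. For each $t\in(0,1)$, the loss $\mathbb E\rho_t(Y-h(\mathbf X))$ has a unique minimizer $Q_t\in\mathcal F$. For each $\mathbf x$, the value $Q_t(\mathbf x)$ is continuous and strictly increasing in $t$.
3. $\Pr\{Y\le Q_t(\mathbf X)\mid\mathbf X_S\}=t$ for all $t$ and all $S\in\mathcal S$.

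With a basis of $\mathcal F$ as regressors, the first property gives the density and design conditions of Zhang et al. (2025), namely their Assumptions 2 and 3. The other two say that the limiting fit never crosses and is exactly calibrated within every group. Let $r_i^\infty(l)$ be the risk computed with $Q_V(\mathbf X)$ in place of $Y$.

Call $B\subset\mathcal X$ *hidden* if $0<\mu(B)<1$ and the event $\{\mathbf X\in B\}$ is independent of $\mathbf X_S$ for each $S\in\mathcal S$.

**Proposition 1.**

*(a) Under a regular law, $\hat r_i(l)\to r_i^\infty(l)$ almost surely as $n,m\to\infty$, for $i=1,2$ and every flat loan $l$.*

*(b) Let $B$ be hidden. Let $g\in\mathcal F$ take values in $[0,1]$, with zero set $A\subset B$. Let the flat loan $l\in(0,1)$ be smaller than every positive value of $g$. Then there is a sequence of regular laws with $\mathbf X\sim\mu$ along which*
$$
r_1(l)\to\mu(A),\quad r_1^\infty(l)\to\mu(A)\mu(B),\quad r_2(l)\to l\mu(A),\quad r_2^\infty(l)\to l\mu(A)\mu(B).
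$$

The proof is in Appendix A. In the construction, poor sales concentrate on $B$. No term of the model can detect this, so the generator spreads the poor outcomes over all borrowers. A borrower in $A$ is nearly certain to default, yet is assigned a default probability close to $\mu(B)$. Since $\mu(B)$ will be arbitrarily small, a small reported risk certifies nothing about an individual borrower. This is why we study portfolios.

## 4. Worst-Case Analysis of Risk Measures Estimation via QRGMM

**Sources of error.** Besides misspecification, the reported risk contains estimation error and grid error. With $\Pr_n$ denoting the empirical law, we collect these two in
$$
\varepsilon=\frac1m+4\Delta_n,\qquad
\Delta_n=\max_{\mathbf x}\sup_{y\in\mathbb R}\frac{|(\Pr_n-\Pr)\{\mathbf X=\mathbf x,\,Y<y\}|}{\mu(\mathbf x)}.
$$
For a fixed law, the Glivenko–Cantelli and Donsker theorems give $\Delta_n\to0$ almost surely and $\Delta_n=O_{\mathbb P}(n^{-1/2})$. The upper bounds below hold for every realization of the data.

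### 4.1 Calibration of the Fitted Quantiles

**Lemma 1.** *For every $t\in(0,1)$:*

*(a) $\Pr\{Y<\hat Q_t(\mathbf X)\mid\mathbf X_S\}\le2t+\varepsilon$ for all $S\in\mathcal S$;*

*(b) $\mathbb E|\hat Q_t(\mathbf X)|\le3$ whenever $\Delta_n\le1/3$.*

*Proof.* Let $\tau$ be a grid level. Lowering $\hat Q_\tau$ slightly on $\{\mathbf x_S=a\}$ cannot reduce the empirical loss. Hence
$$
\textstyle\Pr_n\{Y<\hat Q_\tau(\mathbf X),\,\mathbf X_S=a\}\le\tau\Pr_n\{\mathbf X_S=a\}.
$$
Applying the definition of $\Delta_n$ cell by cell gives $\Pr\{Y<\hat Q_\tau(\mathbf X)\mid\mathbf X_S\}\le\tau+2\Delta_n$. This proves (a) outside $[\tau_1,\tau_{m-1}]$ and at grid points. For $t\in[\tau_j,\tau_{j+1}]$, we have $\hat Q_t\le\max(\hat Q_{\tau_j},\hat Q_{\tau_{j+1}})$. A union bound gives the estimate $\tau_j+\tau_{j+1}+4\Delta_n\le2t+\varepsilon$.

For (b), the constants $0$ and $1$ have average losses at most $\tau$ and $1-\tau$, respectively. Also $\rho_\tau(u)\ge\min(\tau,1-\tau)|u|$. The empirical mean of $|Y-\hat Q_\tau|$ is therefore at most $1$, and that of $|\hat Q_\tau|$ is at most $2$. Since $\Pr_n\{\mathbf X=\mathbf x\}\ge\frac23\mu(\mathbf x)$, the claim holds on the grid. Convexity extends it to all $t$. ∎

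Call $w:\mathcal X\to[0,1]$ *$u$-light* if $\mathbb E[w(\mathbf X)\mid\mathbf X_S]\le u$ for every $S\in\mathcal S$. A *cylinder* is a subset of $\mathcal X$ determined by $\mathbf x_S$ for a single term $S$. A $u$-light function integrates to at most $u\mu(D)$ over a cylinder $D$.

The next lemma splits the default event across geometrically decreasing quantile levels.

**Lemma 2.** *Let $l\in\mathcal F$, $s=\hat r_1(l)$, $p\in(0,1]$ and $\gamma\ge0$. Then*
$$
r_1(l)\le 2s/p+2p+\varepsilon. \tag{2}
$$
*Moreover, there are finitely many levels $t_j$ and functions $w_j$, $j=1,\dots,J$, such that*
$$
r_1(l-\gamma)\le\frac{2s}p+\sum_{j=1}^J\mathbb E\big[w_j\,\mathbb I\{h_j<-\gamma\}\big]+3\varepsilon. \tag{3}
$$
*Here $h_j=\hat Q_{t_j}-l$ satisfies $\mu\{h_j<0\}\le2^{j+1}s/p$, and $w_j$ is $u_j$-light with $u_j=6\cdot2^{-j}p$.*

*Proof.* We have $s=\int_0^1\mu\{\hat Q_t<l\}\,dt$. For each $j\ge0$ we may therefore choose $t_j\in(2^{-j-1}p,2^{-j}p)$ with $\mu\{h_j<0\}\le2^{j+1}s/p$. If $Y<l(\mathbf X)$, then $h_0(\mathbf X)<0$ or $Y<\hat Q_{t_0}(\mathbf X)$. Lemma 1(a) now gives (2).

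Let $J$ be the least $j\ge0$ with $2^{-j}p\le\varepsilon$. Put $w_j(\mathbf x)=\Pr\{Y<\hat Q_{t_{j-1}}(\mathbf x)\mid\mathbf X=\mathbf x\}$. For $1\le j\le J$ we have $2t_{j-1}+\varepsilon\le u_j$, so $w_j$ is $u_j$-light.

On the event $Y<l(\mathbf X)-\gamma$, the inequality $h_j(\mathbf X)\ge-\gamma$ implies $Y<\hat Q_{t_j}(\mathbf X)$. Partition this event by the first $j\in\{0,\dots,J\}$ with $h_j(\mathbf X)<-\gamma$. The part with $j=0$ has probability at most $2s/p$. The part with index $j\ge1$ is bounded by the $j$th summand of (3). The part with no such index has probability at most $2t_J+\varepsilon\le3\varepsilon$. ∎

### 4.2 The Sharp Exponent for Decomposable Structures

To use (3), we must show that light functions put little mass on small sublevel sets. Decomposability gives this through a covering property.

**Lemma 3.** *If $\mathcal S$ is decomposable, $h\in\mathcal F$ and $\delta=\mu\{h<0\}$, then $\{h<0\}$ is covered by $k$ cylinders, each of probability at most $\delta^{1/k}$.*

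*Proof.* If $\delta=0$, the set is empty. Otherwise put $\eta=\delta^{1/k}$ and order the terms as in (1). We prove the following by induction on $i$: if $h=\sum_{a\le i}h_a(\mathbf x_{S_a})$ and $\mu\{h<0\}\le\eta^i$, then $i$ cylinders of probability at most $\eta$ cover $\{h<0\}$. For $i=1$ the set is itself a cylinder.

For $i\ge2$, let $c(\mathbf x_{R_i})$ be the least number $c$ with $\Pr\{h_i\le c\mid\mathbf X_{R_i}=\mathbf x_{R_i}\}\ge\eta$. The cylinder $D=\{h_i<c\}$ has probability at most $\eta$. Set
$$
h'=\sum_{a<i}h_a+c.
$$
By (1), $h'$ is a sum over the first $i-1$ terms. Outside $D$ we have $h\ge h'$, so $\{h<0\}\subset D\cup\{h'<0\}$.

Given $\mathbf X_{R_i}$, the vector $\mathbf X_{S_i}$ is independent of the fields in the earlier terms. Consequently
$$
\eta^i\ge\mu\{h<0\}\ge\mu\{h'<0,\ h_i\le c\}\ge\eta\,\mu\{h'<0\}.
$$
The induction hypothesis applies to $h'$ and completes the cover. ∎

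**Theorem 1.** *Under Assumption 1, let $\mathcal S$ be decomposable with $k\ge2$ terms, and put $\theta=k/(2k-1)$.*

*(a) For every loan policy $l$ and $i=1,2,3$,*
$$
r_i(l)\le22k\,\hat r_i(l)^{\theta}+3\varepsilon.
$$

*(b) For every integer $N\ge2$ and the flat loan $l=1/(2k)$, there is a sequence of regular laws, with $N$ categories per field, along which*
$$
(r_1,r_1^\infty)\to\big(N^{-k},N^{-(2k-1)}\big),\qquad (r_2,r_2^\infty)\to l\,\big(N^{-k},N^{-(2k-1)}\big).
$$
*Hence no exponent larger than $\theta$ is possible for $r_1$ or $r_2$, whatever constant depending on $\mathcal S$ is allowed.*

*Proof.* (a) First take any $l\in\mathcal F$ and put $s=\hat r_1(l)$. By Lemma 3, the $j$th summand of (3) with $\gamma=0$ is at most $ku_j(2^{j+1}s/p)^{1/k}$. Since $k\ge2$,
$$
6\cdot2^{1/k}\sum_{j\ge1}2^{-j(1-1/k)}\le\frac{6\sqrt2}{\sqrt2-1}<21.
$$
Therefore
$$
r_1(l)\le2s/p+21k\,p^{1-1/k}s^{1/k}+3\varepsilon.
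$$
Choose $p=s^{(k-1)/(2k-1)}$, or $p=1$ if $s=0$. This gives
$$
r_1(l)\le22k\,\hat r_1(l)^\theta+3\varepsilon\qquad\text{for all }l\in\mathcal F. \tag{4}
$$

Now let $l$ be a loan policy and $v\in(0,1)$. The set $\{G>v\}$ is empty, the whole line, or an upper half-line. Apply (4) to $l-y$, where $y$ is the endpoint of the half-line. If the half-line is closed, approach $y$ from below. In all cases,
$$
\Pr\{G(l-Y)>v\}\le22k\,\Pr\{G(l-\hat Y)>v\}^\theta+3\varepsilon.
$$
Because $G(l-Y)\le1$, the left side integrates over $v\in(0,1)$ to $r_3(l)$. Jensen's inequality bounds the integral of the right side by $22k\,\hat r_3(l)^\theta+3\varepsilon$. This also covers $r_1$ and $r_2$.

(b) Let every field be uniform on $\mathbb Z_N$, and put $Z_S=\sum_{f\in S}X_f$ modulo $N$. Define
$$
B=\{\text{all }Z_S\text{ are equal}\},\qquad g=\frac1k\sum_{S\in\mathcal S}\mathbb I\{Z_S\ne0\}.
$$
Root the tree at an arbitrary term $S_1$. By (1), each later term contains a field absent from all its predecessors. Thus $Z_{S_2},\dots,Z_{S_k}$ are independent and uniform given $\mathbf X_{S_1}$, and $\Pr\{\mathbf X\in B\mid\mathbf X_{S_1}\}=N^{1-k}$. Since the root was arbitrary, $B$ is hidden.

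The zero set of $g$ lies in $B$ and has probability $N^{-k}$. Every positive value of $g$ exceeds $l$. Proposition 1(b) gives the limits. ∎

For example, take an additive model with ten products and ten sellers. Even with unlimited data and exactly calibrated quantiles, QRGMM can report a default rate arbitrarily close to $0.1\%$ when the true rate is arbitrarily close to $1\%$.

For every structure $\mathcal S$, optimizing $p$ in (2) and integrating as above gives
$$
r_i(l)\le4\sqrt{\hat r_i(l)}+\varepsilon,\qquad i=1,2,3. \tag{5}
$$
This elementary bound uses only overall calibration and Markov's inequality. It is the benchmark for the next section.

**Remark 1.** Theorem 1(a) tolerates dependent fields. For any $\mu$ of full support, define $\mu^*$ by drawing $\mathbf X_{S_1}$ from its marginal and then each $\mathbf X_{S_i}$ from its $\mu$-conditional law given $\mathbf X_{R_i}$. The two laws agree on cylinders, and the proof of Lemma 3 applies to $\mu^*$. Lemmas 1 and 2 do not use independence of the fields. Hence, if $\mu\ge\lambda\mu^*$, part (a) holds with the constant $22k\lambda^{-1/k}$.

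## 5. Extension to Factorization Machines and Other Non-Decomposable Structures

### 5.1 Overview of Related Techniques

We use four published results.

**Acyclic structures** (Beeri et al., 1983). Join two fields when they belong to a common term. Then $\mathcal S$ is decomposable if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in a term.

**Sets without averages** (Behrend, 1946; see Alon, 2002, for general $q$). For every integer $q\ge2$ there is a constant $C_q$ with the following property. Any $M$ consecutive integers contain a set $D$ with $|D|\ge Me^{-C_q\sqrt{\log M}}$ in which $a_1+\dots+a_q=qa_0$ forces $a_0=\dots=a_q$.

**Latin squares** (Evans, 1960). Write $[N]=\{1,\dots,N\}$. Suppose distinct members of $A\subset[N]^3$ agree in at most one coordinate. Then $A$ lies in a set $B\subset[2N]^3$ in which any values of any two coordinates have exactly one completion.

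**The $(6,3)$-problem** (Ruzsa and Szemerédi, 1978). Consider tripartite graphs with $N$ vertices per part in which every edge lies in exactly one triangle. Let $\mathrm{rs}(N)$ be the largest possible number of triangles, and put
$$
\omega(z)=\sup_{N\ge z}\frac{\mathrm{rs}(N)}{N^2}.
$$
Trivially $N\le\mathrm{rs}(N)\le N^2$. Ruzsa and Szemerédi proved that $\omega(z)\to0$ as $z\to\infty$, and that $\omega(z)\ge e^{-C\sqrt{\log z}}$ for $z\ge2$. The quantitative upper and lower bounds discussed by Fox and Zhao (2022) are far apart.

### 5.2 The Sharp Exponent for Non-Decomposable Structures

**Theorem 2.** *Let $\mathcal S$ be any non-decomposable structure on $d$ fields. There is a constant $C_d$ such that the following hold for every sufficiently large prime $N$, with independent fields uniform on $\mathbb Z_N$.*

*(a) Some regular law and flat loan satisfy $0<r_1^\infty\le N^{-2}$ and*
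$$
r_1\ge\sqrt{r_1^\infty/d}.
$$

*(b) At the flat loan $l=1/(2d)$, some regular law satisfies $0<r_2^\infty\le N^{-2}$ and*
$$
r_2\ge\sqrt{r_2^\infty}\,\exp\!\Big(-C_d\sqrt{\log(1/r_2^\infty)}\Big).
$$

*Together with (5), this shows that the optimal exponent is $1/2$ for both risk measures.*

The reduction to two minimal patterns below parallels one in Atserias and Kolaitis (2021). The linear forms come from constructions associated with removal lemmas (Ruzsa and Szemerédi, 1978; Alon, 2002; Frankl and Rödl, 2002). Here they are used to produce hidden sets.

*Proof.* Take a prime $N>d$. We first find an integer $q$ with $2\le q\le d-1$ and linear forms $L_0,\dots,L_q$ over $\mathbb Z_N$ with three properties:

1. Each form depends only on the fields of one term, and $L_1+\dots+L_q=qL_0$.
2. The set $B=\{L_0=\dots=L_q\}$ is hidden, and $\mu(B)\le1/N$.
3. Given $\mathbf X\in B$, the common value of the forms is uniform on $\mathbb Z_N$.

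By the characterization of Beeri et al., there are two cases. We relabel the fields in each.

*Case 1: the fields $1,\dots,v$ form a chordless cycle with $v\ge4$.* Put $q=v-1$, and set
$$
L_i=x_{i+1}-x_i\quad(1\le i\le q),\qquad L_0=(x_v-x_1)/q.
$$
Property 1 is immediate. The set $B$ consists of the points at which $x_1,\dots,x_v$ is an arithmetic progression. Each term contains at most two fields of the cycle, and any values at two positions determine exactly one progression. Thus $\Pr\{\mathbf X\in B\mid\mathbf X_S\}=N^{2-v}$ for every term. The common difference of a uniform progression is uniform.

*Case 2: some clique lies in no term.* Take a minimal such clique $W=\{1,\dots,v\}$. Then $v\ge3$, and each $W\setminus\{i\}$ lies in a term. The form $M_i=\sum_{f\in W}(f-i)x_f$ does not involve $x_i$, and
$$
M_1-M_2=M_2-M_3=\sum_{f\in W}x_f.
$$
Put $q=2$ and $(L_1,L_0,L_2)=(M_1,M_2,M_3)$. Then $B=\{\sum_{f\in W}x_f=0\}$. This event has probability $1/N$ and is independent of any collection of fields that omits a member of $W$. It is therefore hidden. It is also independent of the uniform variable $M_1$, which gives property 3.

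Now represent the values of the forms in $\{0,\dots,N-1\}$, and let $I=\{0,\dots,\lceil N/q\rceil-1\}$. If all forms take values in $I$, both sides of the identity in property 1 lie in $[0,N)$. The identity then holds over the integers.

(a) Using integer arithmetic, define
$$
g_0=\sum_{i=1}^qL_i^2-qL_0^2+qN^2\sum_{i=0}^q\mathbb I\{L_i\notin I\}.
$$
By property 1, $g_0\in\mathcal F$. If some form lies outside $I$, then $g_0>0$. Otherwise $g_0=\sum_{i=1}^q(L_i-L_0)^2$. Hence $g_0\ge0$, and its zero set is $A=B\cap\{L_0\in I\}$.

Apply Proposition 1(b) to $g=g_0/\max g_0$ with a sufficiently small flat loan. By properties 2 and 3,
$$
r_1^\infty\to\mu(B)^2\frac{|I|}N\in(0,N^{-2}),\qquad \frac{r_1^2}{r_1^\infty}\to\frac{|I|}N\ge\frac1q>\frac1d.
$$
A sufficiently late member of the sequence proves (a).

(b) Choose a set $D\subset I$ without averages, as in Section 5.1, and put
$$
g=\frac1{q+1}\sum_{i=0}^q\mathbb I\{L_i\notin D\}.
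$$
The zero set of $g$ is $B\cap\{L_0\in D\}$, and its positive values are at least $1/d>l$. Proposition 1(b) gives
$$
r_2^\infty\to l\mu(B)^2\frac{|D|}N\in(0,N^{-2}),\qquad \frac{r_2^2}{r_2^\infty}\to\frac{l|D|}N\ge\frac{e^{-C_q\sqrt{\log N}}}{2d^2}.
$$
For late members of the sequence, $\log N\le\log(1/r_2^\infty)$. This proves (b). ∎

Theorems 1 and 2 can be compared on the same data. Take the pairwise model with $d\ge3$ and a law from Theorem 2(a). Its true default probability is at most $4/N$ by (5). In the limit, the pairwise model reports at most $d\,r_1^2$, while the additive model reports at least $(r_1/(22d))^{2-1/d}$. The richer model understates the risk by an additional factor of order at least $r_1^{-1/d}$.

**Remark 2.** Unrestricted rank is not needed for the default probability example. For the pairwise model with $d\ge3$, let the fields be uniform on $\{0,\dots,N-1\}$, and let $b$ be a most likely value of their integer sum. Take
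$$
B=\Big\{\sum_fx_f\equiv b \pmod N\Big\},\qquad g=\Big(\sum_fx_f-b\Big)^2\Big/(dN)^2.
$$
Then $B$ is hidden and $\mu\{g=0\}/\mu(B)>1/d$. The score $g$ is a rank-one FM, and every $Q_t$ in Appendix A is an affine function of $g$. A single rank-one FM followed by one affine output per quantile level therefore has the same population fit.

### 5.3 Expected Loss and the $(6,3)$-Problem

Theorem 2(b) falls short of the square root by a subpolynomial factor. For the pairwise model on three fields, we show that some vanishing factor is unavoidable and relate it to $\omega$. Throughout this subsection, $d=3$ and $\mathcal S=\{\{1,2\},\{1,3\},\{2,3\}\}$.

Regard the categories as the vertices of a tripartite graph. The following estimate replaces Lemma 3.

**Lemma 4.** *Let $T\subset\mathcal X$ be the set of triangles of such a graph, and let $w$ be $u$-light with $0<u\le1$. Then*
$$
\mathbb E[w\,\mathbb I_T]\le8\,\big(u\,\omega(1/u)\big)^{2/3}\mu(T)^{1/3}.
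$$

The proof, in Appendix B, adds weights and a thinning step to the vertex-sampling argument of Fox and Zhao (2022, Lemma 3.2).

Let $\Gamma(s)$ be the supremum of $r_2/\sqrt{r_2^\infty}$ over all regular laws and flat loans with $0<r_2^\infty\le s$. The numbers of categories are unrestricted.

**Theorem 3.** *Under Assumption 1, consider the pairwise model on three fields. There is an absolute constant $C$ with the following properties.*

*(a) For every loan policy $l$ and every $s\in(0,1]$ with $\hat r_2(l)\le s$,*
$$
r_2(l)\le C\sqrt s\;\omega(s^{-1/3})^{1/14}+4\varepsilon.
$$

*(b) For every $s\in(0,1)$,*
$$
\tfrac14\,\omega(s^{-1/2})^{1/2}\le\Gamma(s)\le C\,\omega(s^{-1/3})^{1/14}.
$$

*Proof.* (a) Below, $C$ denotes an absolute constant that may change from line to line. We may assume $\Delta_n\le1/3$, since otherwise $\varepsilon>1\ge r_2(l)$. Put
$$
\gamma=\omega(s^{-1/3})^{1/7}\le1,\qquad p=\sqrt{s/\gamma}.
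$$
From $\mathrm{rs}(N)\ge N$ we obtain $\gamma\ge(s^{1/3}/2)^{1/7}$. Thus $3p\le s^{1/3}$ for all $s$ below an absolute constant. For larger $s$ the claim follows by enlarging $C$, so we assume $3p\le s^{1/3}$.

For $y\in[0,1]$, let $s_y=\hat r_1(l-y)$. Then $\int_0^1s_y\,dy\le\hat r_2(l)\le s$. Apply Lemma 2 to $l-y$, and consider one summand of (3), with functions $h,w$ and lightness parameter $u$. Lemma 1(b) gives $\mathbb E|h|\le4$. Also $u\le3p\le s^{1/3}$, so $\omega(1/u)\le\gamma^7$.

Let $\Pi_f$ average over field $f$. These operators commute, and $\prod_f(\mathrm{Id}-\Pi_f)$ annihilates $\mathcal F$. Hence $h=h_{12}+h_{13}+h_{23}$, where
$$
h_{12}=\Pi_3h,\qquad h_{13}=\Pi_2(\mathrm{Id}-\Pi_3)h,\qquad h_{23}=\Pi_1(\mathrm{Id}-\Pi_2)(\mathrm{Id}-\Pi_3)h.
$$
Each component depends on the two indicated fields. Their $L^1(\mu)$ norms sum to at most $7\,\mathbb E|h|\le28$. By Markov's inequality, the three cylinders on which a component exceeds $1/\gamma$ in absolute value have total probability at most $28\gamma$. The integral of $w$ over their union is at most $28\gamma u$.

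Partition $[-1/\gamma,1/\gamma]$ into $K\le7/\gamma^2$ intervals of length at most $\gamma/3$. Choosing one interval for each component defines a tripartite graph. The $K^3$ resulting triangle sets partition the rest of $\mathcal X$, and $h$ varies by at most $\gamma$ on each. Any such set that meets $\{h<-\gamma\}$ therefore lies in $\{h<0\}$. Apply Lemma 4 to these sets and sum with Hölder's inequality:
$$
\begin{aligned}
\mathbb E[w\,\mathbb I\{h<-\gamma\}]&\le28\gamma u+8K^2(u\gamma^7)^{2/3}\mu\{h<0\}^{1/3}\\
&\le28\gamma u+392(\gamma u)^{2/3}\mu\{h<0\}^{1/3}.
\end{aligned}
$$
Insert $u_j=6\cdot2^{-j}p$ and $\mu\{h_j<0\}\le2^{j+1}s_y/p$. Both series over $j$ are geometric, so
$$
r_1(l-y-\gamma)\le2s_y/p+C\gamma p+C(\gamma^2ps_y)^{1/3}+3\varepsilon. \tag{6}
$$

Since $l-Y\le1$,
$$
r_2(l)=\int_0^1r_1(l-y)\,dy\le\int_0^\gamma r_1(l-y)\,dy+\int_0^1r_1(l-y-\gamma)\,dy.
$$
Use (2) in the first integral on the right. Use (6) and Jensen's inequality in the second. This gives
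$$
r_2(l)\le4s/p+C\gamma p+C(\gamma^2ps)^{1/3}+4\varepsilon.
$$
Our choice of $p$ makes $s/p=\gamma p=(\gamma^2ps)^{1/3}=\sqrt{\gamma s}$, which proves (a).

(b) For the upper bound, take a regular law and flat loan with $r_2^\infty=s'\in(0,s]$. By Proposition 1(a), part (a) eventually applies with any $s''\in(s',1]$ in place of $s$. Let $n,m\to\infty$ and then $s''\downarrow s'$. The bound follows because $\omega$ is left-continuous and nonincreasing.

For the lower bound, fix $N\ge s^{-1/2}$ and a graph attaining $\mathrm{rs}(N)$. Its triangle set $A$ satisfies the hypothesis of Evans's theorem, so $A$ lies in a Latin square $B\subset[2N]^3$. Let the fields be uniform on $[2N]$. Then $B$ is hidden, with $\mu(B)=1/(2N)$ and $\mu(A)=\mathrm{rs}(N)/(2N)^3$.

Let $g(\mathbf x)$ be the fraction of the three pairs in $\mathbf x$ that are not edges of the graph. Then $g\in\mathcal F$, and its zero set is $A$. Proposition 1(b) with $l=1/4$ gives
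$$
r_2^\infty\to\tfrac14\mu(A)\mu(B)\in(0,s),\qquad \frac{r_2^2}{r_2^\infty}\to\frac{\mathrm{rs}(N)}{16N^2}.
$$
Taking the supremum over $N\ge s^{-1/2}$ completes the proof. ∎

Since $\omega(z)\to0$, the worst-case expected loss at a reported value $s$ is $o(\sqrt s)$. The worst-case default probability attains the order $\sqrt s$ by Theorem 2(a), so the two risk measures behave differently. Part (b) also transfers bounds in both directions. Any quantitative guarantee on $\Gamma$ yields a quantitative $(6,3)$-theorem, and conversely.

### 5.4 Practical Choice of Interactions

The Amazon data of Zhang et al. (2025) have four categorical fields: category, store, selection team and sales team. For independent fields of these types, Theorems 1 and 2 give the following exponents. A larger exponent is a stronger guarantee for small risks.

| Fitted terms | Decomposable | Optimal exponent |
|---|---|---|
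| Four main effects | Yes | $4/7$ |
| Category, store, selection × sales team | Yes | $3/5$ |
| Category × store, selection × sales team | Yes | $2/3$ |
| All six pairs | No | $1/2$ |

These are worst-case orders with unoptimized constants, and they do not rank the models on a particular dataset. They do show that calibration plots, even within every modeled group, cannot replace a comparison of generated and observed lower tails on held-out data.

## 6. Conclusion

Without a correct quantile model, QRGMM can be inconsistent for portfolio risk even when its limiting quantiles are noncrossing and exactly calibrated. For bounded sales and independent categorical fields, a one-sided power bound remains. Its optimal exponent is $k/(2k-1)$ for decomposable structures with $k$ terms and $1/2$ for all others. For the pairwise model on three fields, the finer behavior of expected loss is governed by the $(6,3)$-problem.

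We have not determined the sharp constant in Theorem 1 or the correct power of $\omega$ in Theorem 3. Continuous covariates and deep networks of limited width also remain to be treated.

## Appendix A. Proof of Proposition 1

(a) The empirical pinball losses are Lipschitz in $(\tau,h)$ on compact subsets of $[0,1]\times\mathcal F$, with constants independent of $n$. Apply the strong law on a countable dense set. Almost surely, the empirical losses then converge to the population loss uniformly on every such compact set.

Fix $t\in(0,1)$ and a sphere in $\mathcal F$ centered at $Q_t$. By uniqueness and compactness, the population loss at level $t$ is larger on the sphere than at its center by a positive margin. The same holds for the empirical loss at level $\tau$ when $n$ is large and $\tau$ is close to $t$. By convexity, every empirical minimizer then lies inside the sphere. Applying this to the grid levels adjacent to $t$ shows that $\hat Q_t\to Q_t$.

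By Lemma 1(b), $\hat Q_t(\mathbf x)$ is eventually bounded uniformly in $t$ and $\mathbf x$. For each $\mathbf x$, the equation $Q_t(\mathbf x)=l$ has at most one solution $t$. Dominated convergence gives the limits of $\hat r_1(l)$ and $\hat r_2(l)$.

(b) Put $\beta=\mu(B)$ and fix $0<z<\min(\beta,1-\beta)$. Given $\mathbf X=\mathbf x$, let $U$ have the following density on $(0,1)$:
$$
u\mapsto z+(1-z)\begin{cases}\mathbb I\{u<\beta\}/\beta,&\mathbf x\in B,\\ \mathbb I\{u>\beta\}/(1-\beta),&\mathbf x\notin B.\end{cases}
$$
Since $B$ is hidden, $U$ is uniform given $\mathbf X_S$ for every term $S$. With $\phi(a)=\min(1,a^+)$, define
$$
Q_t=zt+(1-z)\Big[\phi\Big(\frac tz\Big)g+\phi\Big(\frac{t-\beta}z\Big)(1-g)\Big]\in\mathcal F,\qquad Y=Q_U(\mathbf X).
$$

For each $\mathbf x$, the map $t\mapsto Q_t(\mathbf x)$ is a piecewise linear bijection of $[0,1]$ with slopes in $[z,z+1/z]$. The conditional densities of $Y$ are therefore bounded above and away from zero. Moreover,
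$$
\Pr\{Y\le Q_t(\mathbf X)\mid\mathbf X_S\}=\Pr\{U\le t\mid\mathbf X_S\}=t.
$$
The indicators $\mathbb I\{\mathbf x_S=a\}$ span $\mathcal F$, so these equations say that the gradient of the population loss on $\mathcal F$ vanishes at $Q_t$. That loss is convex. It is strictly convex near $Q_t$, because every $Q_t(\mathbf x)$ lies in $(0,1)$, where the densities are positive. Thus $Q_t$ is the unique minimizer, and the law is regular.

As $z\downarrow0$, we have $Q_t\to g$ for $0<t<\beta$ and $Q_t\to1$ for $\beta<t<1$. The law of $(\mathbf X,U)$ converges in total variation to one under which $U<\beta$ exactly when $\mathbf X\in B$. Hence, in distribution,
$$
Y\to\begin{cases}g(\mathbf X),&\mathbf X\in B,\\1,&\text{otherwise},\end{cases}
\qquad
Q_V(\mathbf X)\to\begin{cases}g(\mathbf X),&V<\beta,\\1,&\text{otherwise}.\end{cases}
$$
These limits have masses $\mu(A)$ and $\beta\mu(A)$ at zero, respectively, and no mass in $(0,l]$. All variables lie in $[0,1]$, so the four stated limits follow. ∎

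## Appendix B. Proof of Lemma 4

Replace $w$ by $w\,\mathbb I_T$, which is still $u$-light. Put $\pi=\mathbb Ew$ and $\delta=\mu(T)\ge\pi$, and assume $\pi>0$. Let
$$
M=\lceil1/u\rceil,\qquad\kappa=\tfrac1{10}\sqrt{\pi/\delta},
$$
so that $1\le Mu\le2$ and $\kappa\le1/10$. Let $w_f$ be the average of $w$ over field $f$. Then $w_f\le u$ and $\mathbb Ew_f=\pi$. Also, $w_f$ vanishes unless the other two coordinates form an edge.

Draw $M$ independent copies $\xi_{f,1},\dots,\xi_{f,M}$ of each field, independently across fields. Given these draws, mark each $(i_1,i_2,i_3)\in[M]^3$ independently with probability $\kappa\,w(\xi_{1,i_1},\xi_{2,i_2},\xi_{3,i_3})$. The expected number of marked triples is $\kappa\pi M^3$.

A *collision* is an unordered pair of marked triples that differ in exactly one coordinate. The expected number of collisions is
$$
M^2\binom M2\kappa^2\sum_{f=1}^3\mathbb Ew_f^2\le\tfrac32M^4\kappa^2u\pi\le0.3\,\kappa\pi M^3.
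$$

A *corner* consists of a triple $\mathbf i\in[M]^3$ and three marked triples, the $f$th of which differs from $\mathbf i$ exactly in coordinate $f$. It involves six independent draws. The expected number of corners is at most
$$
M^6\kappa^3\,\mathbb E[w_1w_2w_3]\le M^6\kappa^3u^3\delta\le0.08\,\kappa\pi M^3.
$$

Unmark one triple in every collision and one of the three marked triples in every corner. For some outcome, at least $\kappa\pi M^3/2$ triples survive. Form the tripartite graph whose edges are the pairs occurring in survivors. The survivors are edge-disjoint because no collision remains. The graph has no other triangle, since the three survivors covering its edges would form a corner. Therefore $\mathrm{rs}(M)\ge\kappa\pi M^3/2$, and
$$
\omega(1/u)\ge\frac{\kappa\pi M}2\ge\frac{\pi^{3/2}}{20u\,\delta^{1/2}}.
$$
Rearranging and using $20^{2/3}<8$ proves the lemma. ∎
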